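\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\weak}{\stackrel{w}{\longrightarrow}}

\begin{document}

\title[Principal eigenvalue for given bounded degrees]{A phase transition in the fluctuations of the principal eigenvalue of random graphs with given bounded degrees}
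\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random graph with given degrees is drawn uniformly from all simple graphs on $n$ vertices with a prescribed degree sequence. We consider degrees bounded by a constant $\Delta\ge3$, with a limiting distribution under which $\Delta$ has probability strictly between $0$ and $1$. A constant $\kappa$, defined on the limiting Galton--Watson tree, exceeds $1$ precisely when the principal eigenvalue of the adjacency matrix is detached from the other eigenvalues. Whenever $\kappa>1$, we prove a central limit theorem for the principal eigenvalue on scale $n^{-1/2}$, with a strictly positive variance that we identify, and we show that all components of the principal eigenvector are at most $n^{-1/2+o(1)}$. When $\kappa<1$ and all degrees are at least $3$, both statements fail: the fluctuations of the eigenvalue and the largest component of the eigenvector are at least a negative power of $\log n$.
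\end{abstract}

\keywords{Random graph with given degrees; principal eigenvalue and eigenvector; central limit theorem; phase transition}
\maketitle

\section{Introduction, main results and discussion}

\subsection{Introduction}

The principal eigenvalue of a random graph with large degrees is typically Gaussian, because to leading order it is a linear function of the edges. For bounded degrees no such linearization is available. This paper shows that, for graphs with given bounded degrees, Gaussian fluctuations nevertheless occur throughout the regime in which the principal eigenvalue is an outlier, and that the size of the fluctuations changes abruptly at the end of this regime.

\subsubsection{Setting}

A degree sequence can be imposed on a random graph in two ways. In the \emph{canonical ensemble}, and in the closely related Chung--Lu model, edges are independent and the degrees are prescribed on average. In the \emph{microcanonical ensemble} the graph is uniform among all simple graphs with exactly these degrees. The two ensembles are not equivalent \cite{SMHG}, and the principal eigenvalue $\lambda_1$ of the adjacency matrix has been proposed as an observable that tells them apart \cite{DGHM}.

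\subsubsection{Principal eigenvalue and eigenvector}

For independent edges, a central limit theorem (CLT) for $\lambda_1$ goes back to \cite{FK}, and was extended to sparse and inhomogeneous graphs in \cite{EKYY,CCH}. Our starting point is the work of Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes \cite{DGHHM}. They prove a CLT for $\lambda_1$ and for the components of its eigenvector $v_1$ in the Chung--Lu model, for comparable degrees that grow faster than a power of $\log n$. They compare their results with the microcanonical ensemble in the regular case, where $(\lambda_1,v_1)$ is deterministic. The expectation of $\lambda_1$ for given, diverging degrees is studied in \cite{DGHH}. All these papers treat the adjacency matrix as a small perturbation of a matrix of low rank, which requires the degrees to diverge.

\subsubsection{Bounded degrees}

With independent edges and bounded average degrees, $\lambda_1$ diverges because of rare vertices of large degree \cite{KS}. Prescribing the degrees exactly removes these vertices, and $\lambda_1$ stays bounded. Its limit has been studied with the non-rigorous cavity method in \cite{KTW,KT,SVK}. A law of large numbers for the leading non-backtracking eigenvalue is proved in \cite{LWY}. CLTs for graphs with given degrees are known for local statistics, component statistics and maximum weight matchings \cite{BaR,AY,Jan,JLS}. For $\lambda_1$ there is the additional difficulty that changing a bounded number of edges can move it by an amount of order $1$, far more than the fluctuations we are after. We are not aware of an earlier result on the fluctuations of $\lambda_1$ for bounded, non-constant given degrees.

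\subsubsection{Outline}

Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} comments on them. Section~\ref{sec:location} locates $\lambda_1$. Section~\ref{sec:super} treats the Gaussian phase and Section~\ref{sec:sub} the other phase.

\subsection{Main results}\label{sec:results}

\subsubsection{Set-up}

Let $(d_i)_{i\in[n]}$ be a sequence of integers with even sum, which may depend on $n$. Under $\Pro$ the graph is uniform among the simple graphs on $[n]$ with these degrees.

\begin{assumption}\label{ass}
{\rm The following conditions are in force throughout.
\begin{itemize}
\item[(D1)] {\bf Bounded degrees:} $1\le d_i\le\Delta$ for a fixed integer $\Delta\ge3$.
\item[(D2)] {\bf Non-regular limit:} the fraction of vertices of degree $k$ converges to $p_k$ for each $k$, and $0<p_\Delta<1$. \hfill$\spadesuit$
\end{itemize}}
\end{assumption}

\noindent
We abbreviate
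\[
q=\Delta-1,\qquad \rho=2\sqrt q,\qquad \bar d=\sum_k kp_k,\qquad \hat p_k=kp_k/\bar d .
\]

\subsubsection{Notation}

The adjacency matrix is $A$, its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $v_1\ge0$ is a unit eigenvector for $\lambda_1$. The restriction of $A$ to a vertex set $S$ is $A_S$. An event holds \emph{with high probability} (whp) if its probability tends to $1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Let $T$ be the Galton--Watson tree with root $\varnothing$ in which a vertex has $k-1$ children with probability $\hat p_k$. Write $|x|$ for the generation of $x$ and $T_x$ for the subtree rooted at $x$. Let $\TT$ be the tree whose root $o$ has $k$ children with probability $p_k$, each carrying an independent copy of $T$. This is the local limit of the graph. For $\lambda\ge\rho$ put
\[
g_\lambda(T)=\sum_{k\ge0}\lambda^{-k-1}A_T^k(\varnothing,\varnothing).
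\]
Comparison with the complete $q$-ary tree and decomposition of walks give
\begin{equation}\label{eq:g}
\lambda^{-1}\le g_\lambda(T)\le q^{-1/2},\qquad
g_\lambda(T)=\Big(\lambda-\sum_{|x|=1}g_\lambda(T_x)\Big)^{-1}.
\end{equation}
The Green function from $\varnothing$ to $x$ is the product of the $g_\lambda(T_y)$ over the path $[\varnothing,x]$. Define
\begin{equation}\label{eq:kappa}
Z_k(\lambda)=\sum_{|x|=k}\ \prod_{y\in[\varnothing,x]}g_\lambda(T_y),\qquad
\kappa(\lambda)=\limsup_{k\to\infty}\,\Exp[Z_k(\lambda)]^{1/k},\qquad \kappa=\kappa(\rho).
\end{equation}
The following preliminary result explains the role of $\kappa$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}:
\begin{itemize}
\item[{\rm(I)}] If $\kappa>1$, then $\kappa(\lambda)=1$ has a unique solution $\lambda_*>\rho$, and $\lambda_1\to\lambda_*$ in probability. Moreover, $\lambda_1-\lambda_2\ge c$ whp.
\item[{\rm(II)}] If $\kappa\le1$, then both $\lambda_1$ and $\lambda_2$ converge to $\rho$ in probability.
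\end{itemize}
\end{proposition}

\subsubsection{CLT for the principal eigenvalue}

Let $\kappa>1$ and write $g=g_{\lambda_*}$. On $\TT$ define
\begin{equation}\label{eq:phi}
\varphi(x)=\lim_{k\to\infty}\frac{((A_\TT+I)^k\one)(x)}{\Exp\big[((A_\TT+I)^k\one)(o)^2\big]^{1/2}}.
\end{equation}
The existence of the limit is part of Theorem~\ref{thm:vec}. Take two independent copies $T,T'$ and join their roots $\varnothing,\varnothing'$ by an edge. This gives $\TT$ biased by the degree of its root, so $\varphi$ is defined on the joined tree as well. Put
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(T,T')&=2\varphi(\varnothing)\varphi(\varnothing')-g(T)\varphi(\varnothing')^2-g(T')\varphi(\varnothing)^2,\\
\Phi^\circ&=\Phi-\Exp[\Phi\mid T]-\Exp[\Phi\mid T']+\Exp[\Phi].
\end{aligned}
\end{equation}
Declare each edge of $T$ and $T'$ open with probability $s$, independently. Let $\mathcal C_s$ consist of the open clusters of the two roots, with each vertex marked by its degree in the joined tree.

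\begin{theorem}\label{thm:clt}
Under Assumption~\ref{ass}, if $\kappa>1$, then
\[
\sqrt n\,\big(\lambda_1-\Exp[\lambda_1]\big)\weak\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{\bar d}{2}\int_0^1\Exp\Big[\Exp[\Phi^\circ\mid\mathcal C_s]^2\Big]\,\mathrm ds,
\]
and $0<\sigma^2<\infty$.
\end{theorem}

\subsubsection{Delocalization of the principal eigenvector}

\begin{theorem}\label{thm:vec}
Under Assumption~\ref{ass}, if $\kappa>1$, then:
\begin{itemize}
\item[{\rm(I)}] For every $\varepsilon>0$, $\Pro(\|v_1\|_\infty>n^{-1/2+\varepsilon})=O(1/n)$.
\item[{\rm(II)}] The limit \eqref{eq:phi} exists almost surely and satisfies $A_\TT\varphi=\lambda_*\varphi$. The empirical distribution of $(\sqrt n\,v_1(i))_{i\in[n]}$ converges in probability to the law of $\varphi(o)$, together with all its moments, which are finite.
\end{itemize}
\end{theorem}

\subsubsection{The other side of the transition}

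\begin{theorem}\label{thm:sub}
Under Assumption~\ref{ass}, if $\kappa<1$ and $d_i\ge3$ for all $i$, then there is a $K<\infty$ such that:
\begin{itemize}
\item[{\rm(I)}] $c\le(\rho-\lambda_1)(\log\log n)^2\le C$ whp.
\item[{\rm(II)}] $\sup_{\lambda\in\mathbb R}\Pro\big(\lambda-(\log n)^{-K}\le\lambda_1\le\lambda\big)\to0$.
\item[{\rm(III)}] $\|v_1\|_\infty\ge(\log n)^{-K-1}$ whp.
\end{itemize}
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

$\mbox{}$

\medskip\noindent{\bf 1.}
By Proposition~\ref{prop}, Theorem~\ref{thm:clt} covers every degree distribution in Assumption~\ref{ass} for which $\lambda_1$ is detached, however small the gap. Degrees $1$ and $2$ are allowed, so the graph need not be connected. In contrast, in the setting of Theorem~\ref{thm:sub} no centering makes $n^{\varepsilon}\lambda_1$ tight, for any $\varepsilon>0$. Since $\lambda_1$ diverges in the Chung--Lu model with the same expected degrees, neither phase has a canonical counterpart.

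\medskip\noindent{\bf 2.}
There are simple sufficient conditions for both phases. The Rayleigh quotient of the degree vector converges to $\sum_kk\hat p_k$. Also, \eqref{eq:g} gives $g_\rho(T)\le\sqrt q/(2q-k+1)$ when the root has $k-1$ children. Hence
\[
\sum_kk\hat p_k>2\sqrt{q}\ \Longrightarrow\ \kappa>1,\qquad\qquad
\kappa\le\sum_k\hat p_k\frac{(k-1)\sqrt q}{2q-k+1}.
\]
For example, suppose that all degrees are $3$ or $4$. Then Theorem~\ref{thm:clt} applies when $0.4\le p_4<1$, and Theorem~\ref{thm:sub} applies when $0<p_4\le0.12$.

\medskip\noindent{\bf 3.}
Several ideas come from elsewhere. The cavity fields in Section~\ref{sec:switch} are those of \cite{KTW}. Resampling a neighbourhood by switchings is used for regular graphs in \cite{BHY}. The scheme of a martingale CLT with stabilizing increments follows \cite{Pen}, and Lemma~\ref{lem:det}(c) refines an orientation bound from \cite{Hay}. The competition between an isolated eigenvalue and doubly exponentially rare regions was described for the Anderson model on regular graphs in \cite{BST,BS}. The proof of Theorem~\ref{thm:sub}(II) is a switching version of Wegner's estimate \cite{Weg}, and uses Sperner's theorem as in \cite{AGKW}.

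\medskip\noindent{\bf 4.}
We do not determine the fluctuations at $\kappa=1$. For $\kappa<1$ we bound their size from below, but we identify neither the exact scale nor a limit law.

\section{Proof of Proposition~\ref{prop}}\label{sec:location}

\subsection{Pairings and switchings}

Attach $d_i$ half-edges to vertex $i$ and put $m=\sum_id_i$. A pairing $\pi$ of the half-edges defines a multigraph. A loop contributes $2$ to the diagonal of $A$, so $\|A\|\le\Delta$. We write $\Pro_*,\Exp_*$ for the uniform pairing. For a half-edge $a$, let $\bar a=\pi(a)$, and let $y(a)$ be the value of a vector $y$ at the vertex of $a$. The \emph{neighbourhood behind $a$}, written $T_a^r$, is the ball of radius $r$ around that vertex after the edge $\{a,\bar a\}$ is deleted. We use the following known facts.

\begin{itemize}
\item[(F1)] $\Pro$ is $\Pro_*$ conditioned on simplicity, and $\Pro\le C\Pro_*$ \cite[Chapter 7]{vdH}.
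\item[(F2)] For fixed $r$ and $\varepsilon$, the empirical law of the balls of radius $r$ is within $\varepsilon$ of the corresponding law for $\TT$, outside an event of probability $\ee^{-cn}$ \cite[Theorem 11]{BR}. Moreover, the standard exploration couples the neighbourhoods of radius $o(\log n)$ of boundedly many uniform vertices or half-edges to independent Galton--Watson trees built from the empirical degree distribution, with failure probability $n^{-1+o(1)}$.
\item[(F3)] For every $\alpha>0$ there is a $c>0$ with the following property. For large $n$ and any degrees in $\{0,\dots,\Delta\}$ with empirical distribution within $c$ of $(p_k)$, the uniform pairing has two components of size at least $\alpha n$ with probability at most $\ee^{-cn}$ \cite[Theorem 2]{BR}.
\item[(F4)] $\Pro_*$ and $\Pro$ can be coupled so that whp the simple graph is obtained from the multigraph by a number of switchings that is bounded in probability \cite{Jan}.
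\end{itemize}

For distinct half-edges $a,b$, the \emph{switching} $\pi^{a,b}$ replaces the pairs $\{a,\bar a\},\{b,\bar b\}$ by $\{a,b\},\{\bar a,\bar b\}$. If $b=\bar a$, nothing changes. If $A'$ is the matrix of $\pi^{a,b}$, then
\begin{equation}\label{eq:form}
\la y,(A-A')y\ra=2\big[y(a)y(\bar a)+y(b)y(\bar b)-y(a)y(b)-y(\bar a)y(\bar b)\big].
\end{equation}
The map $(\pi,a,b)\mapsto(\pi^{a,b},a,\bar a)$ is an involution. This implies the following.
\begin{itemize}
\item[(S)] Let $\pi$ be uniform among the pairings containing a partial pairing $F$ and one further pair $\{a,\bar a\}$. Let $b\neq a$ be an independent uniform half-edge not used by $F$. Then $\pi^{a,b}$ is uniform among the pairings containing $F$.
\end{itemize}

Reveal $\pi$ in $m/2$ steps: at step $t$ choose a uniform unrevealed half-edge $a_t$ and reveal its partner. Let $(\cF_t)$ be the resulting filtration. Let $b_t\ne a_t$ be an auxiliary half-edge, uniform among those unrevealed before step $t$. For a function $f$ of the pairing put $\nabla f(\pi,a,b)=f(\pi)-f(\pi^{a,b})$. By (S),
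\begin{equation}\label{eq:D}
D_t:=\Exp_*[f\mid\cF_t]-\Exp_*[f\mid\cF_{t-1}]=\Exp_*[\nabla f(\pi,a_t,b_t)\mid\cF_t].
\end{equation}
Let $(a,b)$ be a uniform pair of distinct half-edges, independent of $\pi$. Given $\pi$ and $b_t\ne\bar a_t$, the pair $(a_t,b_t)$ is uniform among pairs in different edges. Hence
\begin{equation}\label{eq:compare}
\Exp_*[Y(\pi,a_t,b_t)]\le\Exp_*[Y(\pi,a,b)]
\end{equation}
for every $Y\ge0$ that vanishes when $b=\bar a$. In particular,
\begin{equation}\label{eq:ES}
\mathrm{Var}_*(f)\le\tfrac12m\,\Exp_*[\nabla f(\pi,a,b)^2].
\end{equation}
We will apply this to the truncated eigenvalue
\begin{equation}\label{eq:trunc}
f_\omega=\max\big\{\la y,Ay\ra:\ \|y\|=1,\ 0\le y\le\omega\big\},\qquad \omega\ge n^{-1/2}.
\end{equation}
It equals $\lambda_1$ when $\|v_1\|_\infty\le\omega$, and $|\nabla f_\omega|\le4\omega^2$ by \eqref{eq:form}.

\subsection{Small sets}

Call a vertex set \emph{$\eta$-sparse} if each of its subsets $S$ spans at most $(1+\eta)|S|$ edges.

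\begin{lemma}\label{lem:det}
Consider any multigraph on $[n]$ with degrees at most $\Delta$, and a unit vector $u\ge0$.
\begin{itemize}
\item[{\rm(a)}] For every $S$, $\la u,Au\ra\le\|A_S\|+2\Delta\|u\one_{S^c}\|$. If $\delta>0$ and $\|A_S\|\le\la u,Au\ra-\delta$ for all $S\subset\mathrm{supp}\,u$ with $|S|\le\alpha n$, then $\la u,\one\ra\ge(\delta/2\Delta)^2\sqrt{\alpha n}$.
\item[{\rm(b)}] Suppose that $Au\ge\lambda u$ entrywise with $\lambda>0$, and that $Y$ contains all vertices within distance $j$ of $X$. Then $\|u\one_X\|\le(\|A_Y\|/\lambda)^j\|u\one_Y\|$.
\item[{\rm(c)}] Orient each edge towards the endpoint where $u$ is smaller, breaking ties by the vertex labels. If $\mathrm{supp}\,u$ is $\eta$-sparse, then
\begin{equation}\label{eq:stab}
\sum_x(\Delta-d_x)u(x)^2+\sum_{x\to y}\big(u(x)-\sqrt q\,u(y)\big)^2\le\sqrt q\,\big(\rho-\la u,Au\ra\big)+q\eta .
\end{equation}
In particular, $\|A_S\|\le\rho+\eta\sqrt q$ for every $\eta$-sparse $S$.
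\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\la u,Au\ra-\la u\one_S,Au\one_S\ra=\la u\one_{S^c},A(u+u\one_S)\ra$, which gives the first claim. For the second take $S=\{u^2>1/(\alpha n)\}$ and use $\|u\one_{S^c}\|^2\le\la u,\one\ra/\sqrt{\alpha n}$.

(b) On $X$ we have $\lambda^ju\le A^ju=A_Y^j(u\one_Y)$.

(c) Let $\iota(x)$ be the in-degree of $x$. Expanding the squares gives
\[
\sqrt q\,\la u,Au\ra=\sum_x\big(d_x+(q-1)\iota(x)\big)u(x)^2-\sum_{x\to y}\big(u(x)-\sqrt q\,u(y)\big)^2 .
\]
The sum $\sum_x\iota(x)u(x)^2$ is the integral over $s>0$ of the number of edges spanned by $\{u^2>s\}$, so it is at most $1+\eta$. Since $\sqrt q\,\rho=\Delta+q-1$, this proves \eqref{eq:stab}.
\end{proof}

Let $k\le n/(2\Delta)$ and $j\le\Delta k/2$. A given set of $k$ vertices spans at least $j$ edges with $\Pro_*$-probability at most $2^{\Delta k}(\Delta k)^j(n/2)^{-j}$. There are at most $(\ee n/k)^k$ such sets. So there is a $C_0=C_0(\Delta)\ge\Delta$ such that, for $0\le\eta\le1$,
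\begin{equation}\label{eq:sparse}
\Pro_*\big(\text{some $k$ vertices span more than $(1+\eta)k$ edges}\big)\le C_0^k\,(k/n)^{\max\{1,\eta k\}}.
\end{equation}
For $\eta\in(0,1]$ let $\alpha(\eta)=(2C_0)^{-1/\eta}$, and let $\mathcal S_\eta$ be the event that all sets of size at most $\alpha(\eta)n$ are $\eta$-sparse. For $k\le\alpha(\eta)n$ the bound \eqref{eq:sparse} is at most $\min\{2^{-k},C_0^kk/n\}$. Hence $\mathcal S_\eta$ holds whp, even if $\eta$ depends on $n$.

Let $\cT_L$ be the event that no set of fewer than $L$ vertices spans more edges than vertices. By \eqref{eq:sparse}, $\Pro_*(\cT_L^c)=O(1/n)$. Call an event $\mathcal A$ \emph{robust} if for every $\xi$ we have $\Pro_*(\cT_L\setminus\mathcal A)=O(n^{-\xi})$ for some $L$. Robust events have probability $1-O(1/n)$, and finite intersections of them are robust. For fixed $\eta$, summing \eqref{eq:sparse} over $k\ge L$ gives $\Pro_*(\cT_L\setminus\mathcal S_\eta)=O(n^{-\eta L})$, so $\mathcal S_\eta$ is robust.

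\subsection{Location and spectral gap}

For $\rho\le\lambda\le\lambda'$, the difference $g_\lambda(T)-g_{\lambda'}(T)$ is termwise at most its value for the complete $q$-ary tree. So $g_\lambda/g_{\lambda'}$ is close to $1$, uniformly in $T$, when $\lambda'$ is close to $\lambda$. Therefore $\kappa(\cdot)$ is continuous on $[\rho,\infty)$. Since $\lambda g_\lambda$ is non-increasing, so is $\lambda\kappa(\lambda)$. If $\kappa>1$, this shows that $\lambda_*$ exists and is unique. If $\kappa\le1$, we set $\lambda_*=\rho$.

\begin{lemma}\label{lem:lln}
For every $\varepsilon>0$ the event $\{|\lambda_1-\lambda_*|\le\varepsilon\}$ is robust.
\end{lemma}

\begin{proof}
Let $w_k$ be the expected number of walks of length $k$ from $o$ in $\TT$. It is non-decreasing in $k$. Put $\lambda^\circ=\limsup_kw_k^{1/k}$. For $\lambda>\rho$, the Green function of $\TT$ at $(o,o)$ lies between $1/\lambda$ and $1/(\lambda-\rho)$. Hence $\sum_kw_k\lambda^{-k}$ converges if and only if $\sum_k\Exp[Z_k(\lambda)]$ does. The latter series converges for $\lambda>\lambda_*$ and diverges for $\rho<\lambda<\lambda_*$. Thus $\lambda_*=\max\{\lambda^\circ,\rho\}$.

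By (F2), $\la\one,A^{2k}\one\ra/n$ is exponentially concentrated around $w_{2k}$ for fixed $k$. It is at most $\lambda_1^{2k}$, which gives $\lambda_1\ge\lambda^\circ-\varepsilon$. By (F2) the graph also contains linearly many complete $q$-ary trees of any fixed depth $j$. Their norm is $\rho\cos(\pi/(j+2))$, so
\begin{equation}\label{eq:AB}
\lambda_1\ge\lambda_2\ge\rho-\varepsilon
\end{equation}
outside an exponentially small event.

For the upper bound, work on $\mathcal S_\eta$ with $\eta\sqrt q\le\varepsilon/2$. If $\lambda_1>\rho+\varepsilon$, then Lemma~\ref{lem:det}(a,c) gives $\la v_1,\one\ra^2\ge cn$. So $c\lambda_1^{2k}\le\la\one,A^{2k}\one\ra/n$, and a large fixed $k$ yields $\lambda_1\le\lambda^\circ+\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\kappa>1$, then there are $\alpha,\gamma>0$ for which the following event is robust:
\[
\cE=\big\{\lambda_1\ge\lambda_*-\gamma,\quad \lambda_2\le\lambda_*-3\gamma,\quad \|A_S\|\le\lambda_*-3\gamma\text{ whenever }|S|\le\alpha n\big\}.
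\]
\end{lemma}

\begin{proof}
Put $\delta=(\lambda_*-\rho)/8$, choose $\eta\in(0,1]$ with $\eta\sqrt q\le4\delta$, and let $\alpha=\alpha(\eta)$. Work on the robust event $\mathcal S_\eta\cap\{\lambda_1\ge\lambda_*-\delta\}$. There $\|A_S\|\le\lambda_*-4\delta$ for $|S|\le\alpha n$.

Fix a set of at most $4\beta n$ half-edges. Given that they are paired among themselves, the other half-edges are paired uniformly. For small $\beta>0$, (F3) and a union bound over these sets show the following: outside an exponentially small event, no deletion of at most $2\beta n$ edges leaves two components larger than $\alpha n$. We show that such a deletion exists if $\lambda_1-\lambda_2\le\varepsilon$, for a small constant $\varepsilon\le\delta$.

Let $v_2\perp v_1$ be an eigenvector for $\lambda_2$. If $v_2$ changes sign, take its normalized positive and negative parts. Otherwise take $v_1$ and $|v_2|$. This gives two non-negative unit vectors with disjoint supports and Rayleigh quotients at least $\lambda_1-\varepsilon$. Let $u$ be either of them. Since $0\le\lambda_1-A\le2\Delta$, we have $\|(\lambda_1-A)u\|^2\le2\Delta\varepsilon$.

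Put $\tau_j=\delta(2\Delta)^{-j-1}n^{-1/2}$. Given $J$, there is a $j<J$ such that $u\in(\tau_{j+1},\tau_j]$ at no more than $n/J$ vertices. Let $V=\{u>\tau_j\}$. At a neighbour of $V$ where $u\le\tau_{j+1}$, we have $(A-\lambda_1)u\ge\tau_j/2$. So at most $\Delta(n/J+8\Delta\varepsilon/\tau_J^2)$ edges leave $V$. This is at most $\beta n$ if we choose first $J$ large and then $\varepsilon$ small. By Lemma~\ref{lem:det}(a), $\|A_V\|\ge\lambda_1-\varepsilon-\delta\ge\lambda_*-3\delta$. Hence $V$ induces a component larger than $\alpha n$. The two sets $V$ are disjoint, so deleting the edges that leave them gives the required deletion.

Thus $\{\lambda_1-\lambda_2>\varepsilon\}$ is robust. Take $\gamma=\varepsilon/4$ and use Lemma~\ref{lem:lln}.
\end{proof}

Proposition~\ref{prop} follows from Lemmas~\ref{lem:lln} and~\ref{lem:gap}, \eqref{eq:AB} and (F1).

\section{Proof of Theorems~\ref{thm:clt} and~\ref{thm:vec}}\label{sec:super}

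In this section $\kappa>1$ and $v=v_1$. Primes refer to a second pairing $\pi'$. Suppose that $\pi,\pi'\in\cE$ and that $A-A'$ is supported on $W\times W$. Then $\|(A-\lambda_1')v'\|\le2\Delta\|v'\one_W\|$. All eigenvalues of $A$ other than $\lambda_1$ are at distance at least $2\gamma$ from $\lambda_1'$, and $\la v,v'\ra\ge0$. Therefore
\begin{equation}\label{eq:DK}
\|v-v'\|\le C\|v'\one_W\|,
\end{equation}
where $C$ does not depend on $W$.

\subsection{Moments of the eigenvector}

A large component of $v$ forces a much larger mass on a ball around it. We scatter the vertices of this ball over the graph, and obtain an inequality that bounds a moment of $v$ by a small multiple of itself.

\begin{lemma}\label{lem:mom}
For every $\nu\ge1$ there is an event $\cG\subset\cE$ with $\Pro_*(\cG^c)=O(1/n)$ such that
\[
M:=\Exp_*\Big[\one_\cG\,\frac1n\sum_i\big(nv(i)^2\big)^\nu\Big]=O(1).
\]
\end{lemma}

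\begin{proof}
Let $\theta=(\lambda_*-3\gamma)/(\lambda_*-\gamma)<1$. We may assume that $\nu$ is so large that $\theta^{2\nu}\Delta<1$. Choose $L$ with $\Pro_*(\cT_L\setminus\cE)=O(n^{-\nu})$. Let $\cG$ be the event that $\cT_L\cap\cE$ holds and that at most $n^{2/3}$ vertices have a cycle in their ball of radius $L+1$. The number of such vertices has bounded mean and changes by $O(1)$ under a switching. By \eqref{eq:D} and Azuma's inequality, $\Pro_*(\cT_L\setminus\cG)=O(n^{-\nu})$.

\medskip\noindent\emph{Step 1: scattering a ball.}
Fix $r$ and put $N=\Delta^{r+1}$. Let $o$ be a uniform vertex and $B$ its ball of radius $r$, so $|B|\le N$. Let $F=(\{a_j,\bar a_j\})_{j\le k}$ list the pairs revealed by a breadth-first search for $B$. Given $(o,F)$, the pairing $\pi$ is uniform among those containing $F$. For $j=k,\dots,1$, switch $a_j$ with a uniform half-edge $b_j\neq a_j$ not used by the first $j-1$ pairs. By (S), the resulting pairing $\pi'$ is uniform and independent of $(o,F)$.

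We recover $\pi$ from $\pi'$ by the switchings $(a_j,\bar a_j)$. These involve only half-edges of $F$ and their $\pi'$-partners. So $A-A'$ is supported on $W\times W$, where $W$ consists of $B$ and its $\pi'$-neighbours. If $\pi,\pi'\in\cG$, then Lemma~\ref{lem:det}(b) and \eqref{eq:DK} give
\begin{equation}\label{eq:self}
nv(o)^2\le\theta^{2r}n\|v\one_B\|^2\le C\theta^{2r}\sum_{i\in B}Y(i),
\end{equation}
where $Y(i)$ is the sum of $nv'(x)^2$ over $x=i$ and the $\pi'$-neighbours $x$ of $i$.

Condition on $\pi'$ and list $B$ in order of discovery. Given the earlier vertices, the next one equals any specified vertex with probability at most $2\Delta/n$. Also $\sum_iY(i)\le(\Delta+1)n$. Rosenthal's inequality for non-negative adapted sequences \cite{Bur} states that
\[
\Exp\Big[\Big(\sum_jX_j\Big)^\nu\Big]\le C_\nu\,\Exp\Big[\Big(\sum_j\Exp[X_j\mid\text{past}]\Big)^\nu+\sum_jX_j^\nu\Big].
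\]
Applied to \eqref{eq:self}, it gives, with $C$ independent of $r$,
\begin{equation}\label{eq:self2}
\Exp_*\big[(nv(o)^2)^\nu\,\one\{\pi,\pi'\in\cG\}\big]\le C\theta^{2r\nu}\big(N^\nu+NM\big).
\end{equation}

\medskip\noindent\emph{Step 2: closing the inequality.}
Fix $\pi\in\cG$ and $o$. With probability $1-o(1)$, the balls of radius $L+1$ around the $b_j$ are trees that are disjoint from each other and from $B$. In that case, behind one end of each new edge of $\pi'$ lies a tree, up to depth $L$. So no new edge belongs to a connected subgraph with fewer than $L$ vertices and minimal degree at least $2$. Any violation of $\cT_L$ contains a violation of this form, and hence $\pi'\in\cT_L$.

Thus $\pi'\in\cT_L$ has conditional probability at least $1/2$. Since $nv(o)^2\le n$, \eqref{eq:self2} yields
\[
M\le2C\theta^{2r\nu}\big(N^\nu+NM\big)+2n^\nu\,\Pro_*(\cT_L\setminus\cG).
\]
For a large fixed $r$ the coefficient of $M$ on the right is at most $1/2$, and the claim follows.
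\end{proof}

Markov's inequality with large $\nu$ proves Theorem~\ref{thm:vec}(I), under $\Pro_*$ and hence under $\Pro$.

\subsection{Local limit of the eigenvector}

Let $\varphi_k=(\lambda_*+1)^{-k}(A+I)^k\one$. Its value at a vertex is a bounded function of the ball of radius $k$. Put $\beta_n=\la v,\one\ra/\sqrt n$. On $\cE$ we have $c\le\beta_n\le1$, by Lemma~\ref{lem:det}(a). Since $\lambda_n\ge-\lambda_1$ and $\lambda_1\to\lambda_*$, there is a $\vartheta<1$ such that, for each fixed $k$,
\begin{equation}\label{eq:local}
\|n^{-1/2}\varphi_k-\beta_nv\|\le\vartheta^k+o(1)\qquad\text{in probability}.
\end{equation}
By (F2), on $\TT$ this gives $\|\varphi_k(o)-\varphi_l(o)\|_{L^2}\le\vartheta^k+\vartheta^l$. So $\varphi_k(o)$ converges in $L^2$ and almost surely, and $\beta_n$ converges in probability to $\beta=\lim_k\|\varphi_k(o)\|_{L^2}>0$.

The tree $\TT$ is unimodular, so a property that holds almost surely at the root holds almost surely at every vertex \cite[Lemma 2.3]{AL}. Hence $\varphi=\lim_k\varphi_k/\beta$ exists everywhere. The identity $(A+I)\varphi_k=(\lambda_*+1)\varphi_{k+1}$ gives $A_\TT\varphi=\lambda_*\varphi$. By \eqref{eq:local}, the neighbourhoods of uniform vertices or half-edges, marked with $\sqrt n\,v$, converge to the corresponding trees marked with $\varphi$. The same approximation gives convergence of the empirical distribution. Lemma~\ref{lem:mom} gives finiteness and convergence of the moments. This proves Theorem~\ref{thm:vec}(II).

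\subsection{The effect of one switching}\label{sec:switch}

Let $(a,b)$ be a uniform pair of distinct half-edges and $\pi'=\pi^{a,b}$. The neighbourhoods behind $a,\bar a,b,\bar b$ converge to independent copies $T_a,T_{\bar a},T_b,T_{\bar b}$ of $T$.

\begin{lemma}\label{lem:cavity}
There is a measurable function $h$ such that, almost surely,
\begin{equation}\label{eq:h}
\varphi(\varnothing)=h(T)+g(T)\varphi(\varnothing'),\qquad h(T)=g(T)\sum_{|x|=1}h(T_x).
\end{equation}
Moreover, jointly with the four neighbourhoods,
\begin{equation}\label{eq:Psi}
n(\lambda_1-\lambda_1')\weak\Psi:=\Phi(T_a,T_{\bar a})+\Phi(T_b,T_{\bar b})-\Phi(T_a,T_b)-\Phi(T_{\bar a},T_{\bar b}).
\end{equation}
\end{lemma}

\begin{proof}
The triple $(\pi',a,\bar a)$ has the same law as $(\pi,a,b)$, so \eqref{eq:local} applies to both. Thus $(\sqrt n\,v,\sqrt n\,v')$ converges locally to $(\varphi,\varphi')$. Here $\varphi$ and $\varphi'$ are the function \eqref{eq:phi} on the four trees, joined as in $\pi$ and as in $\pi'$ respectively. By \eqref{eq:DK}, $\sqrt n\,\|v-v'\|$ is tight. Hence $\varphi-\varphi'$ is almost surely square summable.

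On $T_a$ we have $(\lambda_*-A_{T_a})(\varphi-\varphi')=(\varphi(\bar a)-\varphi'(b))\delta_a$. As $\|A_{T_a}\|\le\rho<\lambda_*$, this equation has a unique square summable solution. Evaluating it at the root gives
\[
\varphi(a)-g(T_a)\varphi(\bar a)=\varphi'(a)-g(T_a)\varphi'(b).
\]
The left side is a function of $(T_a,T_{\bar a})$, and the right side is the same function of $(T_a,T_b)$. By independence it is almost surely a function $h$ of $T_a$ alone. This is the first identity in \eqref{eq:h}. By unimodularity it holds across every edge. Insert it, for each child of $\varnothing$, into the eigenvalue equation at $\varnothing$, and use \eqref{eq:g}. This gives the second identity.

Next, $(\lambda_1-\lambda_1')\la v,v'\ra=\la v',(A-A')v\ra$, and $\la v,v'\ra\to1$ in probability. So $n(\lambda_1-\lambda_1')$ converges to
\[
\sum_z\big[\varphi'(z)\varphi(\pi z)-\varphi(z)\varphi'(\pi'z)\big]=\sum_zh(T_z)\big[\varphi(\pi z)-\varphi'(\pi'z)\big],
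\]
where $z$ runs over $a,\bar a,b,\bar b$, and the equality uses \eqref{eq:h}. Since $h(T)\varphi(\varnothing')+h(T')\varphi(\varnothing)=\Phi(T,T')$, the sum equals $\Psi$.
\end{proof}

Let $f=f_\omega$ with $\omega^2=n^{-9/10}$. Outside an event of probability $O(1/n)$, both $\pi$ and $\pi'$ lie in the event $\cG$ of Lemma~\ref{lem:mom} for $\nu=3$ and satisfy $f=\lambda_1$. In that case $\nabla f$ lies between $\la v',(A-A')v'\ra$ and $\la v,(A-A')v\ra$. In all cases $n|\nabla f|\le4n^{1/10}$. By \eqref{eq:form} and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:third}
\Exp_*\big[|n\nabla f(\pi,a,b)|^3\big]=O(1).
\end{equation}

By Theorem~\ref{thm:vec}, $\Phi\in L^2$, and so $\sigma^2<\infty$. Let $\Phi_r$ be the conditional expectation of $\Phi$ given both trees up to depth $r$. It is bounded and converges to $\Phi$ in $L^2$. Extend it by $0$ to neighbourhoods that cannot occur in $T$. Define $\Phi_r^\circ$ and $\Psi_r(\pi,a,b)$ from $\Phi_r$ as in \eqref{eq:Phi} and \eqref{eq:Psi}. Note that $\Psi_r=0$ when $b=\bar a$. Lemma~\ref{lem:cavity} and \eqref{eq:third} give
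\begin{equation}\label{eq:L2}
\lim_{r\to\infty}\limsup_{n\to\infty}\Exp_*\big[(n\nabla f-\Psi_r)^2\big]=0 .
\end{equation}

\subsection{CLT for the principal eigenvalue}

Fix $r$ and let $t\le m/2-\sqrt n$. Given $\pi$, the pairs not revealed by time $t$ form a uniform sample of at least $\sqrt n$ pairs. By (F2), the empirical law of $(T_b^r,T_{\bar b}^r)$ over unrevealed $b$ converges in probability to the law of $(T,T')$ cut at depth $r$, uniformly in $t$. This has two consequences.

First, the average of $\Psi_r(\pi,a_t,b_t)$ over $b_t$ equals $\Phi_r^\circ(T^r_{a_t},T^r_{\bar a_t})+o(1)$ in probability.

Second, let $C_t$ consist of the components of the vertices of $a_t$ and $\bar a_t$ in the graph of the first $t-1$ pairs, cut at depth $r$ and marked with the degrees $d_i$. Switch each of the boundedly many unrevealed half-edges of $C_t$ with an independent uniform unrevealed half-edge. By (S), this preserves the conditional law of $\pi$ given $\cF_t$. With probability $1-o(1)$, $C_t$ consists of two disjoint trees, and the chosen half-edges are far from $C_t$ and from each other. The switchings then attach to $C_t$ an independent sample from the above empirical law. Consequently,
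\begin{equation}\label{eq:chi}
\Exp_*[\Psi_r(\pi,a_t,b_t)\mid\cF_t]=\chi_r(C_t)+o(1)\quad\text{in $L^2$, uniformly in $t\le m/2-\sqrt n$}.
\end{equation}
Here $\chi_r(C)$ is the mean of $\Phi_r^\circ$ when independent copies of $T$ are attached to all free half-edges of $C$, and $\chi_r(C)=0$ unless $C$ consists of two disjoint trees. On the joined tree, $\chi_r(\mathcal C_s)=\Exp[\Phi_r^\circ\mid\mathcal C_s]$.

The order in which the pairs are revealed can be generated by independent uniform labels in $[0,1]$ on the edges. Then $\chi_r(C_t)^2$ is a bounded local function of the labelled graph around the $t$-th edge. Given $\pi$, its average over all edges has variance $O(1/n)$. By (F2),
\[
\frac2m\sum_{t=1}^{m/2}\chi_r(C_t)^2\to\int_0^1\Exp\Big[\Exp[\Phi_r^\circ\mid\mathcal C_s]^2\Big]\,\mathrm ds\qquad\text{in probability}.
\]
On the other hand, \eqref{eq:D}, \eqref{eq:compare}, \eqref{eq:L2} and \eqref{eq:chi} give
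\[
\lim_{r\to\infty}\limsup_{n\to\infty}\frac1m\sum_{t=1}^{m/2}\Exp_*\big[(nD_t-\chi_r(C_t))^2\big]=0 .
\]
Since $m/n\to\bar d$, it follows that $n\sum_tD_t^2\to\sigma^2$ in probability. Also $\sqrt n\,|D_t|\le4n^{-2/5}$. These two properties are sufficient for the martingale CLT \cite[Theorem 3.2]{HH}, so $\sqrt n\,(f-\Exp_*[f])\weak\mathcal N(0,\sigma^2)$ under $\Pro_*$.

A switching changes $f$ by $o(n^{-1/2})$, so by (F4) the same convergence holds under $\Pro$. By \eqref{eq:ES}, \eqref{eq:third} and (F1), the sequence is bounded in $L^2(\Pro)$. Hence $\Exp[f]-\Exp_*[f]=o(n^{-1/2})$. Finally, $f$ and $\lambda_1$ lie in $[0,\Delta]$ and differ with probability $O(1/n)$. This proves the convergence in Theorem~\ref{thm:clt}.

\subsection{Positivity of the variance}

As $s\uparrow1$, the clusters $\mathcal C_s$ contain any fixed number of generations with probability tending to $1$. So $\Exp[\Phi^\circ\mid\mathcal C_s]\to\Phi^\circ$ in $L^2$. Suppose that $\sigma=0$. Then $\Phi^\circ=0$, and hence $\Psi=0$, almost surely.

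Solving the first identity in \eqref{eq:h} at both roots shows that $\Phi$ is a continuous function of $\zeta=(g(T),h(T))$ and $\zeta'=(g(T'),h(T'))$:
\[
\Phi(\zeta,\zeta')=\frac{2hh'+g'h^2+gh'^2}{1-gg'}.
\]
Let $\Sigma$ be the support of the law of $\zeta$. By continuity, $\Psi=0$ on $\Sigma^4$, and therefore
\begin{equation}\label{eq:add}
\Phi(\zeta,\zeta)+\Phi(\zeta',\zeta')=2\Phi(\zeta,\zeta'),\qquad\zeta,\zeta'\in\Sigma .
\end{equation}

Let $k$ be the smallest degree with $p_k>0$. Then $k<\bar d\le\lambda_*$, since $\lambda_1\ge m/n$. By \eqref{eq:g} and \eqref{eq:h}, $\Sigma$ is mapped into itself by
\[
(g,h)\mapsto\frac{\big(1,(k-1)h\big)}{\lambda_*-(k-1)g}.
\]
We claim that $\Sigma$ contains a point $(g',0)$. For $k=1$ this is immediate. For $k\ge2$, under iteration $g$ converges to the smaller root $g'$ of $(k-1)x^2-\lambda_*x+1$. This polynomial is negative at $x=1/(k-1)$. So $(k-1)g'<1$, and $h$ converges to $0$, as claimed.

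With $\zeta'=(g',0)$, \eqref{eq:add} becomes $h^2/(1-g)=g'h^2/(1-gg')$, that is, $(1-g')h^2=0$. As $g'<1$, we get $h=0$ on $\Sigma$. Then \eqref{eq:h} forces $\varphi=0$, which contradicts $\Exp[\varphi(o)^2]=1$. This completes the proof of Theorem~\ref{thm:clt}. \qed

\section{Proof of Theorem~\ref{thm:sub}}\label{sec:sub}

Now $\kappa<1$ and all degrees are at least $3$. We first show that $\lambda_1$ is produced by rare regions that resemble the complete $q$-ary tree. We then show that it is sensitive to a single switching near such a region.

\subsection{Rare regions}

Fix a small $\varepsilon_0>0$. An \emph{$R$-nucleus} is a rooted subtree of the graph with three properties: its vertices have degree $\Delta$ in the graph and at most $q$ children, its leaves lie in generation $R$, and it has at least $(1-\varepsilon_0)q^R$ leaves.

As a partial pairing $F$, a nucleus is specified by an unused half-edge at the root, the set of its branches in $\{1,\dots,q\}^R$, and for each edge a half-edge at a vertex of degree $\Delta$. Because $\hat p_\Delta<1$, for small $\varepsilon_0$ the sum over all possible $R$-nuclei satisfies
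\begin{equation}\label{eq:weight}
\sum_Fm^{-|F|}\le m\,\big(\hat p_\Delta+o(1)\big)^{(1-\varepsilon_0)q^R}\sum_{j\le\varepsilon_0q^R}\binom{q^R}{j}\le m\,\ee^{-cq^R}.
\end{equation}
We also note that $\Pro_*(F\subset\pi)\le2m^{-|F|}$ for any partial pairing with $|F|\le n^{1/3}$ pairs.

\begin{lemma}\label{lem:nucleus}
There is a $c_1>0$ such that the following holds in every simple graph with degrees at most $\Delta$. If $R\ge1$, $\eta=c_1/R^2$, $S$ is $\eta$-sparse and $\|A_S\|\ge\rho-\eta$, then $S$ contains an $R$-nucleus.
\end{lemma}

\begin{proof}
Let $u\ge0$ be a principal unit eigenvector of $A_S$, and orient the edges as in Lemma~\ref{lem:det}(c). The left side of \eqref{eq:stab} is at most $C\eta$, and $|\|A_S\|-\rho|\le C\eta$. Call $x$ \emph{regular} if $u(x)>0$, $d_x=\Delta$ and $\iota(x)=1$. If $x\in S$ and $d_x=\Delta$, then the eigenvalue equation at $x$ bounds
\[
\Big|\|A_S\|-\rho-(\iota(x)-1)\frac{q-1}{\sqrt q}\Big|\,u(x)
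\]
by the sum of $|u(y)-\sqrt q\,u(z)|$ over the edges $y\to z$ at $x$. For small $c_1$, \eqref{eq:stab} therefore shows that the sum of $u(x)^2$ over non-regular $x$ is at most $C\eta$.

Define $(Pw)(y)=w(x)/\sqrt q$ if $x\to y$ and both $x,y$ are regular, and $(Pw)(y)=0$ if there is no such $x$. A regular vertex has $q$ outgoing edges, so $\|P\|\le1$. The above bounds, and the fact that $u$ decreases along edges, give $\|u-Pu\|\le C\sqrt\eta$. Hence $\|P^Ru\|\ge1-C\sqrt{c_1}$. The regular vertices span an oriented forest, and
\[
\|P^Ru\|^2=q^{-R}\sum_xu(x)^2N_R(x),
\]
where $N_R(x)$ counts the descendants of $x$ after $R$ generations in this forest. For small $c_1$, some $x$ has $N_R(x)\ge(1-\varepsilon_0)q^R$. The paths from $x$ to these descendants form a nucleus.
\end{proof}

From now on,
\[
\ell=\log\log n,\qquad R=\lfloor\sqrt\ell\rfloor,\qquad\eta=c_1/R^2,\qquad r=\lfloor\ell^3\rfloor .
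\]
Thus $\ell^{-2}\ll\eta$ and $r\ll q^R$, and $\ee^{-c\eta r}$ is smaller than every negative power of $\log n$. Let $U$ be the union of the vertex sets of all $R$-nuclei.

\begin{lemma}\label{lem:typical}
The following hold whp.
\begin{itemize}
\item[{\rm(a)}] $\lambda_1\ge\rho-C\ell^{-2}$.
\item[{\rm(b)}] $\|A_S\|\le\rho-\eta$ for all $S\subset U^c$ with $|S|\le\alpha(\eta)n$. Here $\alpha(\eta)\ge\ee^{-C\ell}$.
\item[{\rm(c)}] Every ball of radius $3r$ contains at most one cycle. At most $n^{1/4}$ of these balls contain a cycle, and $o(n)$ of them meet $U$.
\item[{\rm(d)}] Every component of the $3r$-neighbourhood of $U$ contains at most $(\log n)^2$ vertices of $U$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) we may estimate probabilities under $\Pro_*$.

(a) Let $j=\lfloor\ell/(2\log\Delta)\rfloor$. The number of half-edges $a$ for which $T_a^j$ is the complete $q$-ary tree has mean $n^{1-o(1)}$, and changes by $n^{o(1)}$ under a switching. By Azuma's inequality it is positive whp. So $\lambda_1\ge\rho\cos(\pi/(j+2))$.

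(b) This follows from $\mathcal S_\eta$ and Lemma~\ref{lem:nucleus}.

(c) Two cycles in such a ball give a set of $O(r)$ vertices with more edges than vertices, which \eqref{eq:sparse} excludes. The other claims follow from (F2), \eqref{eq:weight} and Markov's inequality.

(d) In a given component take a maximal family of vertex-disjoint nuclei. Every vertex of $U$ in the component is within distance $2R$ of the family. So it suffices to show that the family has fewer than $k=\lceil\log n\rceil$ members. Otherwise there are $k$ disjoint nuclei that are joined into one tree by at most $7kr$ further edges. This tree can be built by adding the nuclei one at a time, each with a path from the part already built. For a path of length $j$ there are at most $(\log n)^C$ choices for $j$ and the two end half-edges, and at most $(m\Delta)^{j-1}$ choices for the rest. It carries a factor $m^{-j}$. By \eqref{eq:weight}, the expected number of such trees is at most
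\[
2m\big[(\log n)^C\Delta^{7r}\ee^{-cq^R}\big]^k=o(1).\qedhere
\]
\end{proof}

\subsection{The eigenvalue is produced locally}

For a finite rooted tree and $\lambda$ above its norm, we again write $g_\lambda$ for the Green function at the root. By the spectral theorem,
\begin{equation}\label{eq:below}
g_\lambda\le\frac{g_\rho}{1-\varepsilon}\qquad\text{if the norm is at most $\rho-\eta$, $\lambda\ge\rho-\varepsilon\eta$ and $0<\varepsilon<1$}.
\end{equation}
The next lemma is the only place where $\kappa<1$ is used.

\begin{lemma}\label{lem:outside}
There is an $\varepsilon>0$ such that $\|A_{U^c}\|\le\rho-\varepsilon\eta$ whp.
\end{lemma}

\begin{proof}
Write $Z_k=Z_k(\rho)$. We first show that, uniformly over degree distributions on $\{1,\dots,\Delta\}$ close to $(p_k)$,
\begin{equation}\label{eq:Z2}
\Exp[Z_k^2]\le C\ee^{-c_2k}
\end{equation}
for some $c_2>0$. For $|x|=j$, let $G_j(x)$ be the product of the $g_\rho(T_y)$ over $y\in[\varnothing,x)$, computed after replacing every subtree rooted in generation $j$ by the complete $q$-ary tree. The replacement raises $g_\rho(T_y)$ by at most a tail of the convergent series for the complete tree. This tail tends to $0$ as $j-|y|\to\infty$. Hence $\sum_{|x|=j}G_j(x)\le\ee^{o(j)}Z_j$.

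Since $\kappa<1$, we can fix $j$ such that $\mu=\Exp[\sum_{|x|=j}G_j(x)]<1$. This involves only $j$ generations, so it persists for nearby degree distributions. Now $Z_{k+j}\le\sum_{|x|=j}G_j(x)Z_k(T_x)$, where $G_j\le1$ and the $T_x$ are independent copies of $T$, independent of the weights. Therefore
\[
\Exp[Z_{k+j}]\le\mu\,\Exp[Z_k],\qquad\Exp[Z_{k+j}^2]\le\mu\,\Exp[Z_k^2]+q^{2j}\,\Exp[Z_k]^2,
\]
which proves \eqref{eq:Z2}.

Write $B_k(x)$ for the ball of radius $k$ around $x$. If $B_{2r}(x)$ is a tree, let $Z(x)$ be the sum of $(\rho-A_{B_{2r}(x)})^{-1}(x,i)$ over the vertices $i$ at distance $r$ from $x$. Otherwise let $Z(x)=0$. The diagonal entry at $x$ is at most $\sqrt q/(q-1)$. So \eqref{eq:Z2}, (F2) and Markov's inequality give $\|Z\|\le\sqrt n\,\ee^{-c_2r/4}$ whp.

Suppose that $\lambda=\|A_{U^c}\|>\rho-\varepsilon\eta$, where $\varepsilon\le1/2$. Let $u\ge0$ be a principal unit eigenvector of $A_{U^c}$. Lemmas~\ref{lem:typical}(b) and~\ref{lem:det}(a) give $\la u,\one\ra\ge\sqrt n\,\ee^{-C\ell}$.

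Let $i\in U^c$ be such that $B_{3r}(i)$ is a tree, and put $Y=B_r(i)\setminus U$. Then $\|A_Y\|\le\rho-\eta$. Solving the eigenvalue equation on $Y$, and applying \eqref{eq:below} to each of the $r+1$ factors of the Green function, we get
\[
u(i)\le\Delta\sum_{x}(\lambda-A_Y)^{-1}(i,x)\,u(x)\le\frac{\Delta}{(1-\varepsilon)^{r+1}}\sum_x(\rho-A_Y)^{-1}(i,x)\,u(x).
\]
The sums run over $x\in Y$ at distance $r$ from $i$. Replacing $Y$ by the larger tree $B_{2r}(x)$ increases the last Green function. Sum over $i$, and use Lemma~\ref{lem:typical}(c) for the remaining vertices:
\[
\la u,\one\ra\le n^{1/4}+\Delta(1-\varepsilon)^{-r-1}\|Z\|.
\]
For small $\varepsilon$ this is at most $\sqrt n\,\ee^{-cr}$, which contradicts the lower bound.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sub}(I)}]
By Lemmas~\ref{lem:det}(b), \ref{lem:typical}(a) and~\ref{lem:outside}, the restriction of $v_1$ to the vertices at distance at least $r$ from $U$ has norm at most $\ee^{-c\eta r}$. By Lemma~\ref{lem:det}(a), the other vertices induce a component $S$ with
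\begin{equation}\label{eq:S}
\lambda_1-2\Delta\ee^{-c\eta r}\le\|A_S\|\le\lambda_1 .
\end{equation}
By Lemma~\ref{lem:typical}(d), $|S|\le\Delta^{r}(\log n)^2=n^{o(1)}$. Let $R'=\lceil2\ell/\log q\rceil$. Whp $\mathcal S_{c_1/R'^2}$ holds, and by \eqref{eq:weight} there is no $R'$-nucleus. Lemma~\ref{lem:nucleus} then gives $\|A_S\|\le\rho-c\ell^{-2}$. Together with \eqref{eq:S} and Lemma~\ref{lem:typical}(a), this proves the claim.
\end{proof}

\subsection{Anti-concentration}

Put $\delta=(\log n)^{-K}$, with $K$ to be chosen. By part (I) it suffices to consider intervals $[\lambda-\delta,\lambda]$ with $\rho-C\ell^{-2}\le\lambda\le\rho$. All estimates below are uniform in such $\lambda$, and their constants do not depend on $K$.

Call a half-edge $a$ \emph{clean} if $T_a^r$ is a tree of norm at most $\rho-\eta$ that does not contain the vertex of $\bar a$. In that case let $\psi_a=(\lambda-A_{T_a^r})^{-1}\delta_a\ge0$ and $g(a)=\psi_a(a)$. Call a rooted tree \emph{low} if its root has fewer than $q$ children, and \emph{high} if it is the complete $q$-ary tree up to depth $q$. Among trees of norm at most $\rho-\eta$ with at most $q$ children per vertex, \eqref{eq:g} and \eqref{eq:below} give
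\begin{equation}\label{eq:lowhigh}
\sqrt q\,g_\lambda\le\frac q{q+1}+o(1)\ \text{ for low trees},\qquad
\sqrt q\,g_\lambda\ge\frac{q+1}{q+2}\ \text{ for high trees}.
\end{equation}

\begin{lemma}\label{lem:holder}
Let $\delta\le s\le1$. Let $N_s(\pi)$ be the largest number of clean half-edges whose values $g(a)$ lie in one interval of length $s$. Then $\Exp_*[N_s]\le Cms^{c}$.
\end{lemma}

\begin{proof}
Consider the Galton--Watson tree built from the empirical degrees, cut at depth $r$. Condition on the tree up to depth $j\le r-q$. Generation $j$ has at least $2^j$ vertices. Low and high trees both have probability bounded away from $0$. So each subtree rooted in generation $j$ can be generated as follows: with a fixed positive probability, sample one low and one high tree and choose between them by a fair coin. Condition on everything except the coins.

Take two outcomes of the coins for which the whole tree has norm at most $\rho-\eta$. Suppose that the second arises from the first by changing some low subtrees into high ones. At each vertex the two values of the Green function satisfy $g'-g=gg'\sum_x(g'_x-g_x)$, the sum being over the children, and $g,g'\ge1/\rho$. By \eqref{eq:lowhigh}, the values at the root differ by at least $c\rho^{-2j}$.

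Hence, for an interval $J$ shorter than $c\rho^{-2j}$, the outcomes with norm at most $\rho-\eta$ and $g_\lambda\in J$ form an antichain. The number of coins dominates a binomial variable with mean $c2^j$. By Sperner's theorem, the event has probability at most $C2^{-j/2}$. For $|J|=s$, taking the largest admissible $j=O(\log(1/s))\ll r$ gives the bound $Cs^c$.

Partition $\mathbb R$ into intervals of length $s$, and let $N^J$ count the clean half-edges with $g(a)\in J$. By (F2) for two uniform half-edges, $\Exp_*[\sum_J(N^J)^2]\le m^2(Cs^c+n^{-1/2})$. Finally, $N_s\le2(\sum_J(N^J)^2)^{1/2}$.
\end{proof}

Call a simple pairing \emph{typical} if it satisfies the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:outside}, and at least $cm$ half-edges $b$ are such that $b$ and $\bar b$ are clean and $T_b^r$ is high. By (F2) and Lemma~\ref{lem:typical}(b,c), the pairing is typical whp under $\Pro$. Write $Q_\pi(y)=\la y,(\lambda-A)y\ra$.

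\begin{lemma}\label{lem:cert}
There is a $\tau=(\log n)^{-C}$ with the following property. If $\pi$ is typical and $\lambda_1\in[\lambda-\delta,\lambda]$, then there are a half-edge $a$ and a vector $w\ge0$ such that $\bar a$ is clean, $T_{\bar a}^r$ is low, and
\begin{equation}\label{eq:cert}
\begin{gathered}
\|w\|\le1,\qquad|\mathrm{supp}\,w|\le n^{1/4},\qquad w(\bar a)=0,\qquad w(a)^2\ge\tau,\\
Q_\pi(w)\le g(\bar a)w(a)^2+2\delta .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be as in \eqref{eq:S}, and let $u\ge0$ be the principal unit eigenvector of $A_S$. Lemmas~\ref{lem:det}(a) and~\ref{lem:outside} give $\|u\one_U\|\ge c\eta$. So $u(x)\ge c\eta/\log n$ for some $x\in S\cap U$.

The breadth-first tree of $B_{3r}(x)$ misses at most one edge of this ball. As $d_x\ge3$, one of its branches avoids both ends of that edge. For $j=\lceil3\log_2\log n\rceil$, this branch has at least $2^{j-1}>(\log n)^2$ vertices at distance $j$ from $x$. By Lemma~\ref{lem:typical}(d), the subtree rooted at one of them is disjoint from $U$. Its first $R$ generations do not form a nucleus, so they contain a vertex of degree less than $\Delta$. Let $\bar a$ be the half-edge from this vertex to its parent. Then $T_{\bar a}^r$ is low, and $\bar a$ is clean by Lemma~\ref{lem:typical}(b). The path from $x$ to $a$ lies in $S$, and the values of $u$ at neighbours in $S$ differ by at most a factor $\Delta$. Hence $u(a)^2\ge\Delta^{-2(j+R)}u(x)^2\ge\tau$.

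Let $u'$ be the restriction of $u$ to generations $0,\dots,\lfloor r/2\rfloor$ of $T_{\bar a}^r$, and put $w=u-u'$. By Lemma~\ref{lem:det}(b), the restriction of $u$ to generation $\lfloor r/2\rfloor$ has norm at most $\ee^{-c\eta r}=o(\delta)$. Therefore
\[
Q_\pi(u)=Q_\pi(w)+Q_\pi(u')-2w(a)u'(\bar a)+o(\delta).
\]
Completing the square gives $Q_\pi(u')-2w(a)u'(\bar a)\ge-g(\bar a)w(a)^2$. By \eqref{eq:S}, $Q_\pi(u)\le\delta+o(\delta)$. This proves \eqref{eq:cert}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sub}(II)}]
We begin with an observation. Suppose that a pairing $\tilde\pi$ pairs $a$ with a clean half-edge $z$, and that $w\ge0$ vanishes on $T_z^r$. Since $w,\psi_z\ge0$,
\begin{equation}\label{eq:graft}
Q_{\tilde\pi}\big(w+w(a)\psi_z\big)\le Q_{\tilde\pi}(w)-g(z)w(a)^2 .
\end{equation}

Let $\mathcal A$ be the set of typical pairings with $\lambda_1\in[\lambda-\delta,\lambda]$. For each $\pi\in\mathcal A$ fix $a$ and $w$ as in Lemma~\ref{lem:cert}. Call $(\pi,b)$ \emph{admissible} if $b$ and $\bar b$ are clean, $T_b^r$ is high, and $b$ is at distance more than $3r$ from $\mathrm{supp}\,w$. Each $\pi\in\mathcal A$ has at least $cm$ admissible $b$. With $\pi'=\pi^{a,b}$, the triple $(\pi',a,\bar a)$ determines $(\pi,b)$. We fix $\pi'$ and count the possible $a$ and $\bar a$.

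\medskip\noindent\emph{Choices for $a$.}
Take $K$ so large that $\delta=o(\tau)$. The vector $w$ vanishes at $\bar a,b,\bar b$, so $Q_{\pi'}(w)=Q_\pi(w)$. By \eqref{eq:lowhigh}, \eqref{eq:cert} and \eqref{eq:graft}, $Q_{\pi'}(w+w(a)\psi_b)\le-c\tau$. Since $\|\psi_b\|\le2/\eta$, we get $\lambda_1'\ge\lambda+c\tau\eta^2$. By \eqref{eq:form},
\[
c\tau\eta^2\le\lambda_1'-\lambda_1\le2v_1'(a)+2v_1'(\bar a).
\]
In $\pi'$, the ball of radius $r$ around $\bar a$ lies in the tree obtained by joining $T^r_{\bar a}$ and $T^r_{\bar b}$. At $\rho-\eta/5$, the Green functions at the roots of these two trees are at most $\frac54q^{-1/2}<1$, by \eqref{eq:below}. So the joined tree has norm at most $\rho-\eta/5$, and Lemma~\ref{lem:det}(b) gives $v_1'(\bar a)\le\ee^{-c\eta r}$. Hence $v_1'(a)\ge c\tau\eta^2$. This leaves at most $C\tau^{-2}\eta^{-4}$ choices for $a$.

\medskip\noindent\emph{Choices for $\bar a$.}
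Fix $a$ as well. Each possible value $z$ of $\bar a$ comes from the pairing $\pi_z=(\pi')^{a,z}\in\mathcal A$. It is clean in $\pi'$, with the same tree $T_z^r$ as in $\pi_z$. Let $z_0$ be a possible value that minimizes $g(z)$, and let $w$ be the vector attached to $\pi_{z_0}$. For all but $n^{1/3}$ of the possible $z$, the vector $w$ vanishes on $T_z^r$. It also vanishes at $z_0$ and at $b=\pi'(a)$. For such $z$, every edge of $\pi_{z_0}$ inside $\mathrm{supp}\,w$ is therefore an edge of $\pi_z$. As $\lambda_1(\pi_z)\le\lambda$, \eqref{eq:graft} and \eqref{eq:cert} give
\[
0\le Q_{\pi_{z_0}}(w)-g(z)w(a)^2\le2\delta-\big(g(z)-g(z_0)\big)\tau .
\]
So there are at most $n^{1/3}+N_{2\delta/\tau}(\pi')$ choices for $\bar a$.

\medskip
Summing over $\pi'$ and using Lemma~\ref{lem:holder}, we find
\[
cm\,\Pro_*(\mathcal A)\le C\tau^{-2}\eta^{-4}\big(n^{1/3}+m(\delta/\tau)^c\big).
\]
For large $K$ this gives $\Pro_*(\mathcal A)\to0$, uniformly in $\lambda$. The claim follows from (F1).
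\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sub}(III)}]
Let $f=f_\omega$ with $\omega=\delta/\log n$, and let $y$ be a maximizer in \eqref{eq:trunc} for $\pi$. By \eqref{eq:form}, $\nabla f\le2\omega(y(a)+y(b))$. The law of $\nabla f(\pi,a,b)$ is symmetric, so $\Exp_*[(\nabla f)^2]\le C\omega^2/n$. By \eqref{eq:ES}, $\mathrm{Var}_*(f)\le C\omega^2=o(\delta^2)$. Since $f=\lambda_1$ when $\|v_1\|_\infty\le\omega$,
\[
\Pro(\|v_1\|_\infty\le\omega)\le C\,\Pro_*\big(|f-\Exp_*[f]|>\delta/2\big)+\Pro\big(|\lambda_1-\Exp_*[f]|\le\delta/2\big).
\]
The first term tends to $0$ by Chebyshev's inequality, and the second by part (II).
\end{proof}

\end{document}
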